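\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\XX{{\mathbb X}}
\def\BB{{\mathbb B}}
\def\RR{{\mathbb R}}
\def\cG{{\mathcal G}}
\def\cP{{\mathcal P}}
\def\ls{\lesssim}
\def\gs{\gtrsim}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Optimal support recovery with the Christoffel function:\\ a signal separation view}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

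\begin{abstract}
A level set of the Christoffel function is a widely used estimate for the support of a probability measure, and it is computed from moments alone. Its known rate of convergence is far from the minimax rate, and it has been unclear whether the estimator or its analysis is responsible. We show that it is the analysis. Suppose that a ball rolls inside and outside the support in $\RR^q$, $q\ge2$, and that the density behaves like the $\gamma$-th power of the distance to the boundary. From $M$ samples, the estimator then attains the minimax Hausdorff error $(\log M/M)^{2/(q+1+2\gamma)}$. The exponent is more than twice the one known before. If the density is only bounded from below, we lose a factor $\log^2M$, which a reweighting of the sample removes. From exact moments of degree $2n$, the errors in these two cases are $n^{-2}$ and $(\log n/n)^2$, and no method can do better. The upper bounds for equal weights and exact moments extend to domains in real algebraic manifolds. Our main tool is the localized trigonometric kernel used by Mhaskar and O'Dowd to separate supports, which we evaluate at an imaginary distance.
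\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in data analysis, such as novelty detection and clustering, begin with the same question. We are given independent samples $x_1,\dots,x_M$ from an \textbf{unknown} probability measure $\mu$ on $\RR^q$, and we wish to find its support $\XX$. In other applications, such as polynomial optimization, the data are the moments of $\mu$ up to some degree.

Lasserre and Pauwels \cite{LP16,LP19} proposed one method for both kinds of data. Let $\Pi_n$ be the space of real polynomials of total degree at most $n$. For a compactly supported probability measure $\nu$, put
\begin{equation}\label{eq:F}
F_n(\nu;x)=\sup\Big\{P(x)^2 : P\in\Pi_n,\ \int P^2d\nu\le 1\Big\},\qquad \cG_n(\nu,T)=\{x: F_n(\nu;x)\le T\}.
\end{equation}
The reciprocal of $F_n$ is the \textbf{Christoffel function}. If the entries of $v(x)$ form a basis of $\Pi_n$ and the moment matrix $H=\int vv^\top d\nu$ is invertible, then $F_n(\nu;x)=v(x)^\top H^{-1}v(x)$. The support is estimated by $\cG_n(\nu,T)$, where $\nu$ is either $\mu$ or the empirical measure $\mu_M$. The method needs one matrix inversion and describes the support by one polynomial inequality. It is a central topic of the monograph \cite{LPP}.

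The known guarantees are weak. Assume that a ball of fixed radius rolls inside and outside $\XX$, and that the density is at least a multiple of $\dist(\cdot,\partial\XX)^\gamma$. Vu, Bachoc and Pauwels \cite{VBP} proved that the error is then $O(M^{-(1-\epsilon)/(q+2+2\gamma)})$ for every $\epsilon>0$. In the plane, with $\gamma=0$, this is about $M^{-1/4}$, while geometric estimators reach $(\log M/M)^{2/3}$ \cite{RC}. To our knowledge, it has remained open whether the Christoffel function can attain the minimax rate.

We answer this question with an idea from the work of Mhaskar and O'Dowd \cite{MO} on classification. They compose a localized trigonometric polynomial $\Phi_n$ with an \textbf{arbitrary} metric $\rho$ and square the result. If balls of radius $t$ have measure about $t^\alpha$, this kernel locates the support to within $1/n$ from about $n^\alpha\log n$ samples. The freedom to choose the distance is what we need. We choose one that behaves like the square root of the depth near the boundary, and for which $\Phi_n(\rho)$ is an algebraic polynomial. The kernel can then be tested in \eqref{eq:F}. A resolution of $1/n$ in this distance is a resolution of $1/n^2$ across the boundary.

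The contributions of the paper are as follows. We write $\alpha=q+1+2\gamma$.
\begin{itemize}
\item Under two-sided bounds on the density, the empirical Christoffel function recovers the support with error $O((\log M/M)^{2/\alpha})$. This is the minimax rate for $q\ge2$, including the logarithm. The threshold and the degree can be read from the data.
\item Under the one-sided bound of \cite{VBP}, the same holds up to a factor $\log^2M$. It holds with no loss if the samples receive $D$-optimal weights.
\item We determine the best possible error of support recovery from moments in both classes, and show that the Christoffel function attains it.
\item We obtain the same upper bounds, for equal weights and exact moments, when the measure is singular and lives on a domain in an unknown real algebraic manifold.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:signals} recalls the kernel and explains the method on an interval. The assumptions are in Section~\ref{sec:background}, the theorems in Section~\ref{sec:main}, and the resulting algorithm in Section~\ref{sec:alg}. All proofs are in Section~\ref{sec:proofs}.

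\section{Related works}\label{sec:related}

The closest work is \cite{VBP}, which gave a rate for the estimator proposed in \cite{LP16,LP19}. That paper already bounds $F_n(\mu;\cdot)$ by $O(n^\alpha)$ on the support. We go beyond it in three respects.
\begin{enumerate}
\item Outside the support, \cite{LP19,VBP} use the needle polynomials of Kro\'o and Lubinsky \cite{KL}. These are centered at the exterior point and cannot resolve distances below $1/n$. Our polynomials resolve $1/n^2$.
\item We do not approximate $F_n(\mu;\cdot)$ by $F_n(\mu_M;\cdot)$. As in \cite{MO}, only the support is sought, and for that it is enough that $\mu_M$ inherits two mass estimates from $\mu$.
\item We prove matching lower bounds.
\end{enumerate}
From \cite{MO} we take the kernel, the estimate of its integral over dyadic annuli, and the device of setting the threshold by a maximum over the data. The Christoffel function is not considered there.

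\medskip\noindent\textbf{Set estimation:}
For $\gamma=0$, the rate $(\log M/M)^{2/(q+1)}$ is attained by estimators built from unions of balls \cite{Wal,RC}. The minimax theory for smooth boundaries goes back to \cite{KT,MT}, and to \cite{HPT} for planar densities that vanish at the boundary. Our statistical lower bound uses the standard method of this literature. What is new here is that the Christoffel function attains the rate.

\medskip\noindent\textbf{Moment methods:}
Planar domains were reconstructed from complex moments in \cite{GPSS}. A domain with algebraic boundary is determined by finitely many moments when the density has a known special form \cite{LPut}. Our density is unknown and may be discontinuous. Measures on algebraic varieties are studied in \cite{PPL}, and by means of mollified kernels in \cite{BHV}. The recovery of semialgebraic supports of positive codimension is described as an open problem in \cite{KMWM}, where a discrete approximation is proposed. Theorem~\ref{thm:singular} gives rates in the smooth case.

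\medskip\noindent\textbf{Polynomial inequalities:}
The scale $n^{-2}$ at an endpoint is classical in one variable. In several variables it underlies the Dubiner metric \cite{Dub}, Nikol'skii inequalities \cite{DP}, and optimal norming sets \cite{Pia}. Lemma~\ref{lem:ball} below is a standard argument of this kind. Slot and Laurent \cite{SL} composed univariate polynomials peaked at an endpoint with a multivariate polynomial, and obtained the rate $(\log n/n)^2$ for a hierarchy in optimization. The use of $D$-optimal designs in a feature space for novelty detection appears in \cite{Dolia}.

\section{Localized kernels at an imaginary distance}\label{sec:signals}

Fix an even $C^\infty$ function $h:\RR\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let
\[
\Phi_m(t)=\sum_{|k|<m}h(k/m)\cos(kt).
\]
For every integer $S\ge3$ there is a constant $c(S,h)$ such that (see \cite[Section~3]{MO})
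\begin{equation}\label{eq:loc}
|\Phi_m(t)|\le \frac{c(S,h)\,m}{\max(1,(m|t|)^S)},\qquad |t|\le\pi .
\end{equation}
Convolution with $\Phi_m$ therefore turns point sources into peaks of width $1/m$. In \cite{MO}, the function $\int\Phi_m(\rho(x,z))^2d\mu(z)$ detects the support because it is small when $x$ is far from $\XX$.

We use one more property of the kernel. Its coefficients are nonnegative, so it grows along the imaginary axis. With an absolute constant $c>0$,
\begin{equation}\label{eq:growth}
\Phi_m(is)=\sum_{|k|<m}h(k/m)\cosh(ks)\ge\sum_{m/4\le k\le m/2}e^{ks}\ge c\,m\,e^{ms/4},\qquad s\ge0,\ m\ge4 .
\end{equation}

\begin{example}
Let $\mu$ be Lebesgue measure on $[0,1]$. The Legendre expansion gives $F_n(\mu;\cdot)\le(n+1)^2$ on this interval. Measure the distance from the endpoint $0$ by $\rho(z)=2\arcsin\sqrt z$. Since $\cos\rho(z)=1-2z$, the function $P=\Phi_n(\rho)$ is a polynomial of degree less than $n$. The set $\{\rho\le t\}$ has measure at most $t^2$, so \eqref{eq:loc} gives $\int P^2d\mu=O(1)$. The exterior point $-\eps$ is at the imaginary distance $2i\operatorname{arcsinh}\sqrt\eps$. By \eqref{eq:growth}, $F_n(\mu;-\eps)\ge cn^2\exp(cn\sqrt\eps)$ for $0<\eps\le1$. A threshold of order $n^2$ thus finds the endpoint to within $O(n^{-2})$. \qed
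\end{example}

In several variables we replace $z$ by a quadratic polynomial built from an exterior ball. Table~\ref{tab} compares the two uses of the kernel.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Support separation \cite{MO} & This paper\\ \hline
Argument of the kernel & a given metric & $2\arcsin$ of the square root of a quadratic\\ \hline
Ball of radius $t$ & a metric ball & a boundary cell of size $t\times\dots\times t\times t^2$\\ \hline
Exterior points & the kernel is small & the kernel is exponentially large\\ \hline
Number of samples & $n^\alpha\log n$ & $n^\alpha\log n$\\ \hline
Resolution & $1/n$ & $1/n^2$\\ \hline
\end{tabular}
\caption{Two uses of the squared localized kernel. In both, a ball of radius $t$ has measure about $t^\alpha$.}\label{tab}
\end{table}

\section{Background}\label{sec:background}

We write $\BB(x,r)$ for a closed Euclidean ball, $\BB(A,r)=\{x:\dist(x,A)\le r\}$, and $\|Q\|_A=\sup_A|Q|$. The Chebyshev polynomial of degree $k$ is $T_k$, and $N=\dim\Pi_n=\binom{n+q}{q}$. The data are scaled so that $\XX\subseteq\BB(0,1)$. We put $\delta(z)=\dist(z,\partial\XX)$.

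\medskip\noindent\textbf{Convention on constants.}
\emph{The letter $c$ stands for positive constants that may change from one use to the next. They depend only on $h$ and on the parameters $q,R,\gamma,\kappa_1$ below, and also on $\kappa_2$ when the class $\cP_2$ is involved. We write $a\ls b$ or $b\gs a$ for $a\le cb$, and $a\sim b$ if both $a\ls b$ and $b\ls a$.}

\subsection{Measures}

\begin{definition}
Let $0<R\le1$. A nonempty compact set $\XX\subseteq\BB(0,1)$ is \textbf{$R$-regular} if for each $y\in\partial\XX$ there is a unit vector $e(y)$ with the following property. The \emph{inner ball} $\BB(y-Re(y),R)$ is contained in $\XX$, and the interior of the \emph{outer ball} $\BB(y+Re(y),R)$ does not meet $\XX$.
\end{definition}

\begin{definition}\label{def:classes}
Let $\gamma\ge0$ and $\kappa_1,\kappa_2>0$. The class $\cP_1$ consists of the probability measures with an $R$-regular support $\XX$ and a density $f$ such that $f\ge\kappa_1\delta^\gamma$ on $\XX$. The class $\cP_2\subseteq\cP_1$ consists of those for which also $f\le\kappa_2\delta^\gamma$ on $\XX$.
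\end{definition}

The class $\cP_1$ is the setting of \cite{VBP}. The support may have holes and several components, and the density need not be continuous. Throughout,
\[
\alpha=q+1+2\gamma,\qquad r_{n,1}=(\log n/n)^2,\qquad r_{n,2}=n^{-2}.
\]

\subsection{Errors}

Our upper bounds have the form $\XX\subseteq G\subseteq\BB(\XX,r)$. This bounds the Hausdorff distance between $G$ and $\XX$ by $r$. If $\XX$ is $R$-regular and $r<R$, it also bounds the Hausdorff distance between their boundaries by $r$. Indeed, $\partial G$ lies in $\BB(\XX,r)$ and misses the interior of $\XX$, and the ray from $y\in\partial\XX$ in the direction $e(y)$ meets $\partial G$ within distance $r$. The volume of $G\setminus\XX$ is $O(r)$ by the Steiner formula \cite{Fed}.

\section{Main results}\label{sec:main}

The theorems involve three sufficiently large constants $\Theta$, $C^*$ and $n_0$, which obey our convention and are fixed in the proofs. We begin with exact moments. Note that $F_n(\mu;\cdot)$ depends only on the moments of degree at most $2n$.

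\begin{theorem}\label{thm:moments}
Let $i\in\{1,2\}$, $\mu\in\cP_i$ and $n\ge n_0$. Then
\[
\XX\subseteq\cG_n(\mu,\Theta n^\alpha)\subseteq\BB(\XX,c\,r_{n,i}).
\]
\end{theorem}

Next let $x_1,\dots,x_M$ be independent samples from $\mu$, with $M\ge2$. We call the degree $n$ \textbf{admissible} if
\begin{equation}\label{eq:admissible}
n\ge n_0\qquad\text{and}\qquad C^*n^\alpha\log M\le M .
\end{equation}
The second theorem says that sampling costs nothing at these degrees.

\begin{theorem}\label{thm:samples}
Let $i\in\{1,2\}$ and $\mu\in\cP_i$. With probability at least $1-M^{-2}$, every admissible $n$ satisfies
\[
\XX\subseteq\cG_n(\mu_M,T)\subseteq\BB(\XX,c\,r_{n,i}),
\]
both for $T=\Theta n^\alpha$ and for $T=2\max_jF_n(\mu_M;x_j)$.
\end{theorem}

At the largest admissible degree, the error is $\ls(\log M/M)^{2/\alpha}$ in $\cP_2$, and $\ls(\log M)^2(\log M/M)^{2/\alpha}$ in $\cP_1$. The extra factor appears because a density in $\cP_1$ may be much larger on one part of the boundary than on another. It can be removed by changing the weights. Among the probability measures on $\{x_1,\dots,x_M\}$, let $\omega_n$ be one that maximizes $\det\int vv^\top d\omega$, where $v$ is a basis of $\Pi_n$. This is a \textbf{$D$-optimal design}, and finding it is a convex problem. The threshold now depends only on $n$ and $q$.

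\begin{theorem}\label{thm:weights}
Let $\mu\in\cP_1$. With probability at least $1-M^{-2}$, every admissible $n$ satisfies
\[
\XX\subseteq\cG_n(\omega_n,2N)\subseteq\BB(\XX,c\,n^{-2}).
\]
\end{theorem}

The next theorem gives the matching lower bounds. Its assumptions on the parameters ensure that the classes are not degenerate.

\begin{theorem}\label{thm:lower}
Let $R\le1/4$. Let $\kappa_1$ be small enough and $\kappa_2$ large enough, in terms of $q$ and $\gamma$.
\begin{enumerate}
\item[(a)] For $i\in\{1,2\}$ and all large $n$, there are two measures in $\cP_i$ with the same moments of degree at most $2n$, whose supports are concentric balls with radii differing by at least $c\,r_{n,i}$.
\item[(b)] Let $q\ge2$ and let $M$ be large. For every estimator of the support based on $M$ samples, there is $\mu\in\cP_2$ for which the Hausdorff error is at least $c(\log M/M)^{2/\alpha}$ with probability at least $1/3$.
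\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:moments} is optimal in both classes among all methods that use the same moments. Since the examples are balls, more smoothness of the boundary would not help. For $q\ge2$, the estimator of Theorem~\ref{thm:samples} is minimax optimal in $\cP_2$, and that of Theorem~\ref{thm:weights} is minimax optimal in $\cP_1$.

Our last theorem concerns singular measures. The estimator is still \eqref{eq:F}, where the value $+\infty$ is allowed. It does not use the equations of the manifold.

\begin{theorem}\label{thm:singular}
Let $V\subseteq\RR^p$ be a real algebraic set. Let $\XX\subseteq V\cap\BB(0,1)$ be a compact $q$-dimensional $C^2$ submanifold with nonempty boundary $\partial\XX$, and suppose that $V$ is a $q$-dimensional analytic submanifold in a neighborhood of $\XX$. Let $\mu$ have a density $f$ with respect to $q$-dimensional volume on $\XX$. If $f\ge\kappa_1\delta^\gamma$, then the conclusions of Theorems~\ref{thm:moments} and~\ref{thm:samples} hold with $i=1$. If also $f\le\kappa_2\delta^\gamma$, they hold with $i=2$. The constants may now depend on $V$ and $\XX$.
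\end{theorem}

For $\gamma=0$ and $i=2$ we get $(\log M/M)^{2/(q+1)}$, which is the rate obtained in \cite{AAL} for manifolds with boundary by a Voronoi construction.

\section{The algorithm}\label{sec:alg}

The number $F_n(\mu_M;x_j)/M$ is the leverage of $x_j$ in polynomial regression of degree $n$. This suggests a rule for the degree, with one parameter $\Lambda\ge1$.

\begin{enumerate}
\item For $n=0,1,2,\dots$, compute $L_n=\max_jF_n(\mu_M;x_j)$ from a QR factorization of the matrix with rows $v(x_j)^\top$. Stop as soon as $L_n>M/(\Lambda\log M)$.
\item Let $\hat n$ be the last degree before the stop.
\item Return $\widehat{\XX}=\cG_{\hat n}(\mu_M,2L_{\hat n})$.
\end{enumerate}

\begin{proposition}\label{prop:alg}
There is a constant $\Lambda_0$ with the following property. If $\mu\in\cP_2$, $\Lambda\ge\Lambda_0$, and $M/(\Lambda\log M)$ is large enough, then with probability at least $1-M^{-2}$,
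\[
\XX\subseteq\widehat{\XX}\subseteq\BB\big(\XX,c(\Lambda\log M/M)^{2/\alpha}\big).
\]
\end{proposition}

The parameters $\gamma,R,\kappa_1,\kappa_2$ enter the rule only through the condition $\Lambda\ge\Lambda_0$. If $\Lambda$ tends slowly to infinity with $M$, none of them needs to be known. Our results assume exact arithmetic, and we report no numerical experiments.

\section{Proofs}\label{sec:proofs}

The upper bounds rest on two mass estimates. Corollary~\ref{cor:inner} says that a polynomial is close to its maximum on a set of measure $\gs n^{-\alpha}$, which bounds $F_n$ on the support. Lemma~\ref{lem:outer} says that boundary cells are small, which allows the localized kernel to bound $F_n$ from below outside the support. We first prove these for $\mu$, and then pass to discrete measures.

\subsection{Support estimation from moments}

\begin{lemma}\label{lem:geom}
Let $\XX$ be $R$-regular.
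\begin{enumerate}
\item[(a)] Let $y$ be a point of $\partial\XX$ nearest to $z$. Then $z=y-\delta(z)e(y)$ if $z\in\XX$, and $z=y+\delta(z)e(y)$ otherwise. Every point of $\XX$ lies in a ball of radius $R$ contained in $\XX$.
\item[(b)] For $y,y'\in\partial\XX$ we have $|e(y)-e(y')|\le|y-y'|/R$.
\item[(c)] For $y\in\partial\XX$ and $z\in\XX$ we have $|(z-y)\cdot e(y)|\le\delta(z)+|z-y|^2/(2R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\delta(z)>0$. The open ball of radius $\delta(z)$ about $z$ lies on one side of $\partial\XX$. It is disjoint from the rolling ball at $y$ on the other side, so the two balls are tangent at $y$. This gives the formula. For the last claim, take $\BB(z,R)$ if $\delta(z)\ge R$, and the inner ball at $y$ otherwise.

(b) The center of an inner ball is at distance at least $2R$ from the center of any outer ball. Hence $|y-y'\pm R(e(y)+e(y'))|\ge2R$ for both signs. Add the squares and use $|e(y)+e(y')|^2=4-|e(y)-e(y')|^2$.

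(c) The inequality $|z-y-Re(y)|\ge R$ gives $(z-y)\cdot e(y)\le|z-y|^2/(2R)$. With $a=y-Re(y)$, we also have
\[
-2R(z-y)\cdot e(y)-|z-y|^2=R^2-|z-a|^2\le2R(R-|z-a|)\le2R\delta(z).\qedhere
\]
\end{proof}

For a ball $B=\BB(a,r)\subset\RR^q$, let $\phi_B(\xi,s)=a+r\xi$, where $(\xi,s)\in\RR^q\times\RR$ ranges over the unit sphere $\mathbb S^q$. This map is onto $B$. If $Q\in\Pi_k$, then $Q\circ\phi_B$ is a trigonometric polynomial of degree at most $k$ on every great circle. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
|Q(\phi_B(w))-Q(\phi_B(w'))|\le k\,\|Q\|_B\,\angle(w,w'),\qquad w,w'\in\mathbb S^q .
\end{equation}

\begin{lemma}\label{lem:ball}
Let $B\subset\RR^q$ be a ball of radius $R$, let $x\in B$ and let $k\ge1$. There is a set $E\subseteq B$ such that
\[
\int_E\dist(z,\partial B)^\gamma dz\gs k^{-(q+1+2\gamma)},\qquad |Q(z)-Q(x)|\le\tfrac14\|Q\|_B\quad(z\in E,\ Q\in\Pi_k).
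\]
All these sets belong to one family whose Vapnik--Chervonenkis (VC) dimension depends only on $q$.
\end{lemma}

\begin{proof}
Let $\theta=1/(4k)$, and let $E$ be the image under $\phi_B$ of the spherical cap of radius $\theta$ about a preimage of $x$. The second inequality is \eqref{eq:bern}. The map $\phi_B$ is at most two-to-one and has Jacobian $R^q|s|$. Also $\dist(\phi_B(\xi,s),\partial B)=R(1-|\xi|)\ge Rs^2/2$. Our cap contains a cap of radius $\theta/4$ on which $|s|\ge\sin(\theta/2)$. The integral is therefore $\gs\theta^q\theta^{1+2\gamma}$. Finally, the images of caps form a semialgebraic family whose description depends only on $q$, and such a family has finite VC dimension.
\end{proof}

\begin{corollary}\label{cor:inner}
Let $\mu\in\cP_1$. There is a family $\mathcal E$ of VC dimension $\ls1$ such that, for every $n\ge1$ and $Q\in\Pi_{2n}$, some $E\in\mathcal E$ satisfies
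\[
\mu(E)\gs n^{-\alpha}\qquad\text{and}\qquad|Q|\ge\tfrac12\|Q\|_\XX\ \text{ on }E .
\]
\end{corollary}

\begin{proof}
Let $x$ maximize $|Q|$ on $\XX$. By Lemma~\ref{lem:geom}(a), there is a ball $B$ of radius $R$ with $x\in B\subseteq\XX$. Apply Lemma~\ref{lem:ball} with $k=2n$, and note that $\delta\ge\dist(\cdot,\partial B)$ on $B$.
\end{proof}

We turn to exterior points, and write $d(x)=\min(1,\dist(x,\XX))$.

\begin{lemma}\label{lem:outer}
Let $\XX$ be $R$-regular and $x\notin\XX$. There is $u_x\in\Pi_2$ such that
\begin{equation}\label{eq:u}
0\le u_x\le1\ \text{ on }\XX,\qquad u_x(x)\le-c\,d(x),
\end{equation}
and such that the cells $W(x,t)=\{z\in\XX:u_x(z)\le t^2\}$ have the following property. If $0<t\le1/2$ and $W(x,t)\ne\emptyset$, then there is $y_0\in\partial\XX$ with
\begin{equation}\label{eq:box}
\delta(z)\ls t^2,\qquad|z-y_0|\ls t,\qquad|(z-y_0)\cdot e(y_0)|\ls t^2\qquad\text{for all }z\in W(x,t).
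\end{equation}
Consequently, if $\mu\in\cP_2$ has support $\XX$, then
\begin{equation}\label{eq:cellmass}
\mu(W(x,t))\ls t^\alpha,\qquad t>0 .
\end{equation}
\end{lemma}

\begin{proof}
If $|x|\ge2$, take $u_x(z)=1-|z|^2/2$. Then \eqref{eq:u} holds, and the cells are empty for $t\le1/2$.

Let $|x|<2$ and $\eps=\min(R,\dist(x,\XX))$. If $\eps<R$, let $b$ be the center of the outer ball at a boundary point nearest to $x$. Otherwise let $b=x$. In both cases $|b|\le2$, and the interior of $\BB(b,R)$ misses $\XX$. By Lemma~\ref{lem:geom}(a), $|x-b|=R-\eps$. Put
\[
u_x(z)=\tfrac1{18}\left(|z-b|^2-R^2+|z-x|^2\right).
\]
Then $u_x\le1$ on $\XX$ and $u_x(x)\le-R\eps/18\le-R^2d(x)/18$. For $z\in\XX$ we have $\delta(z)\le|z-b|-R$, and so
\[
18\,u_x(z)\ge2R\delta(z)+|z-x|^2 .
\]
This proves \eqref{eq:u}. It also shows that $\delta(z)\ls t^2$ and $|z-x|\ls t$ on $W(x,t)$. Take for $y_0$ a boundary point nearest to some point of the cell. Then $|z-y_0|\ls t$ on the cell, and Lemma~\ref{lem:geom}(c) completes \eqref{eq:box}.

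By \eqref{eq:box}, the cell has volume $\ls t^{q+1}$. If $\mu\in\cP_2$, the density on it is $\ls t^{2\gamma}$. This gives \eqref{eq:cellmass} for $t\le1/2$, and the case $t>1/2$ is trivial.
\end{proof}

The next theorem is the central step. Its hypothesis plays the role of the upper bound in the detectability condition of \cite{MO}. Every probability measure satisfies it with $A=1$ and $\beta=0$.

\begin{theorem}\label{thm:key}
Let $\nu$ be a probability measure on $\XX$, let $x\notin\XX$, and let $n\ge8$. Suppose that $A>0$, $\beta\ge0$, and
\begin{equation}\label{eq:detect}
\nu(W(x,t))\le A(nt)^\beta\qquad\text{for all }t\ge1/n .
\end{equation}
Then, with constants that may also depend on $\beta$,
\begin{equation}\label{eq:key}
F_n(\nu;x)\gs A^{-1}\exp\big(cn\sqrt{d(x)}\big).
\end{equation}
In particular, if $x\in\cG_n(\nu,T)$, then $d(x)\ls n^{-2}\log^2(2+AT)$.
\end{theorem}

\begin{proof}
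Let $m=\lceil n/2\rceil$ and
\[
P(z)=\sum_{|k|<m}h(k/m)\,T_{|k|}\big(1-2u_x(z)\big).
\]
Its degree is at most $2(m-1)\le n$. For $z\in\XX$ put $\rho(z)=2\arcsin\sqrt{u_x(z)}$, so that $2\sqrt{u_x(z)}\le\rho(z)\le\pi$. Since $\cos\rho=1-2u_x$, we have $P=\Phi_m(\rho)$ on $\XX$.

Let $W_j=W(x,2^j/n)$ for $j\ge0$, and $W_{-1}=\emptyset$. These sets increase to $\XX$. For $j\ge1$ we have $m\rho\ge2^{j-1}$ on $\XX\setminus W_{j-1}$. Choose $S\ge3$ with $2S>\beta$. By \eqref{eq:loc} and \eqref{eq:detect},
\[
\int P^2d\nu=\sum_{j\ge0}\int_{W_j\setminus W_{j-1}}\Phi_m(\rho)^2d\nu\ls An^2\sum_{j\ge0}2^{j(\beta-2S)}\ls An^2 .
\]

At the point $x$, write $1-2u_x(x)=\cosh s$ with $s>0$. By \eqref{eq:u}, $s\gs\sqrt{d(x)}$. Hence \eqref{eq:growth} gives $P(x)=\Phi_m(is)\gs n\exp(cn\sqrt{d(x)})$. Testing a multiple of $P$ in \eqref{eq:F} proves \eqref{eq:key}. The last assertion follows by taking logarithms.
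\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
For $P\in\Pi_n$, Corollary~\ref{cor:inner} with $Q=P^2$ gives $\|P\|_\XX^2\ls n^\alpha\int P^2d\mu$. So $F_n(\mu;\cdot)\le\Theta n^\alpha$ on $\XX$ if $\Theta$ is large enough. This is the first inclusion.

Now let $x\in\cG_n(\mu,\Theta n^\alpha)\setminus\XX$. If $i=1$, apply Theorem~\ref{thm:key} with $A=1$ and $\beta=0$. If $i=2$, then \eqref{eq:cellmass} allows $A=cn^{-\alpha}$ and $\beta=\alpha$. In either case $d(x)\ls r_{n,i}$. For $n_0$ large this bound is less than $1$, and then $d(x)=\dist(x,\XX)$.
\end{proof}

\subsection{Discretization}

We use the following consequence of the relative deviation inequalities of Vapnik and Chervonenkis; see \cite[Theorem~5.1]{BBL}.

\begin{proposition}\label{prop:vc}
Let $\mathcal C$ be a family of sets of finite VC dimension. There is a constant $C$, depending only on this dimension, such that for $M\ge2$, with probability at least $1-M^{-2}$,
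\[
\tfrac12\mu(E)-C\frac{\log M}M\le\mu_M(E)\le2\mu(E)+C\frac{\log M}M\qquad\text{for all }E\in\mathcal C .
\]
\end{proposition}

We apply it to the family consisting of $\mathcal E$ and all sets $\{u\le0\}$ with $u\in\Pi_2$. In this subsection and the next we work on the resulting event, which does not depend on $n$.

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Let $n$ be admissible. If $C^*$ is large enough, then \eqref{eq:admissible} and Proposition~\ref{prop:vc} show that the sets $E$ in Corollary~\ref{cor:inner} have $\mu_M(E)\gs n^{-\alpha}$. In particular, each contains a sample. Therefore
\begin{equation}\label{eq:norming}
\|Q\|_\XX\le2\max_j|Q(x_j)|\qquad\text{and}\qquad\|Q\|_\XX\ls n^\alpha\int|Q|\,d\mu_M,\qquad Q\in\Pi_{2n}.
\end{equation}
By the first inequality, an element of $\Pi_n$ that vanishes at the samples vanishes on $\XX$. So $L^2(\mu_M)$ defines an inner product on the restrictions of $\Pi_n$ to $\XX$. On $\XX$, the function $F_n(\mu_M;\cdot)$ is the sum of the squares of an orthonormal basis, and hence agrees with an element of $\Pi_{2n}$. Apply the first inequality to this element, and the second to $Q=P^2$ for $P\in\Pi_n$. We get
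\begin{equation}\label{eq:inside}
\max_\XX F_n(\mu_M;\cdot)\le2\max_jF_n(\mu_M;x_j)\le\Theta n^\alpha
\end{equation}
if $\Theta$ is large enough. Thus both choices of $T$ give $\XX\subseteq\cG_n(\mu_M,T)$, and both satisfy $T\le\Theta n^\alpha$.

For $i=1$, the second inclusion follows from Theorem~\ref{thm:key} with $A=1$ and $\beta=0$. For $i=2$, Proposition~\ref{prop:vc}, \eqref{eq:cellmass} and \eqref{eq:admissible} give
\[
\mu_M(W(x,t))\ls t^\alpha+\frac{\log M}{M}\ls t^\alpha,\qquad x\notin\XX,\ t\ge1/n .
\]
So Theorem~\ref{thm:key} applies with $A=cn^{-\alpha}$ and $\beta=\alpha$, and $AT\ls1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Let $n$ be admissible. By \eqref{eq:norming} the moment matrix is invertible, so $F_n(\mu_M;\cdot)$ is continuous. The last step of the preceding proof and \eqref{eq:key} show that it is $\gs n^\alpha$ outside $\XX$, and hence on $\partial\XX$. With \eqref{eq:inside}, this gives $L_n\sim n^\alpha$.

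The sequence $L_n$ is nondecreasing. At the largest admissible degree $n^*$ we have $L_{n^*}\gs M/\log M$. So $\hat n<n^*$ if $\Lambda_0$ is large enough. Also $\hat n\ge n_0$ once $M/(\Lambda\log M)\ge\Theta n_0^\alpha$. Thus $\hat n$ and $\hat n+1$ are admissible, and
\[
\hat n^\alpha\gs L_{\hat n+1}>M/(\Lambda\log M).
\]
Theorem~\ref{thm:samples} completes the proof.
\end{proof}

\subsection{Optimal weights}

We show that a $D$-optimal design satisfies \eqref{eq:detect} with $A\sim1/N$, however uneven the density is. We need Chebyshev's extremal inequality, applied on lines through the center of a ball:
\begin{equation}\label{eq:cheb}
\|P\|_{\BB(a,(1+s)r)}\le T_n(1+s)\|P\|_{\BB(a,r)}\le e^{n\sqrt{2s}}\|P\|_{\BB(a,r)},\qquad P\in\Pi_n,\ s\ge0 .
\end{equation}

\begin{lemma}\label{lem:cover}
There is a constant $t_0>0$ with the following property. If $x\notin\XX$ and $1/n\le t\le t_0$, then $W(x,t)$ is a union of $\ls(nt)^{2q}$ sets, on each of which every $P\in\Pi_n$ has oscillation at most $\frac14\|P\|_\XX$.
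\end{lemma}

\begin{proof}
Using \eqref{eq:box}, choose $t_0\le1/2$ so that $\delta<R$ on the cell. The cell lies in a box with one side $\ls t^2$ parallel to $e(y_0)$ and $q-1$ sides $\ls t$. Let $\eta\in(0,1)$ be a small constant. Cut the box into smaller boxes whose side parallel to $e(y_0)$ is at most $\eta/n^2$, and whose other sides are at most $\eta/(n^2t)$. We need $\ls\eta^{-q}(nt)^{2q}$ of them.

Let $z,z'\in W(x,t)$ lie in the same small box, and let $y$ be a boundary point nearest to $z$. Then $|y-y_0|\ls t$, so $|e(y)-e(y_0)|\ls t$ by Lemma~\ref{lem:geom}(b). Hence, with constants independent of $\eta$,
\[
|z'-z|\ls\frac{\eta}{n^2t}\le\frac\eta n,\qquad|(z'-z)\cdot e(y)|\ls\frac\eta{n^2}.
\]
Let $a=y-Re(y)$. By Lemma~\ref{lem:geom}(a), $z-a=(R-\delta(z))e(y)$. It follows that
\[
\big||z'-a|^2-|z-a|^2\big|\ls\eta/n^2 .
\]
For small $\eta$, both points therefore lie in $B=\BB(a,(1+n^{-2})R)$. By \eqref{eq:cheb}, $\|P\|_B\le5\|P\|_\XX$. Consider the preimages of $z$ and $z'$ under $\phi_B$ in the hemisphere $s\ge0$. Their $\xi$-coordinates differ by $\ls\eta/n$. The squares of their $s$-coordinates differ by $\ls\eta/n^2$, so these coordinates differ by $\ls\sqrt\eta/n$. Now \eqref{eq:bern} gives $|P(z)-P(z')|\ls\sqrt\eta\,\|P\|_\XX$, and it remains to fix $\eta$.
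\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
By \eqref{eq:norming}, the moment matrix of $\mu_M$ is invertible. Hence so is the moment matrix $H$ of $\omega_n$. The Kiefer--Wolfowitz theorem \cite{KW} states that in this case $F_n(\omega_n;x_j)\le N$ for all $j$. Since $\int F_n(\omega_n;\cdot)\,d\omega_n=N$, equality holds at every atom of $\omega_n$. By \eqref{eq:norming}, $F_n(\omega_n;\cdot)\le2N$ on $\XX$, which is the first inclusion.

Let $z$ be an atom of $\omega_n$, and put $P=N^{-1}v(z)^\top H^{-1}v(\cdot)$. Then $P(z)=1$ and $\int P^2d\omega_n=1/N$. The Cauchy--Schwarz inequality gives $\|P\|_\XX\le\sqrt2$. If $z$ belongs to one of the sets $U$ in Lemma~\ref{lem:cover}, then $P\ge1/2$ on $U$, and so $\omega_n(U)\le4/N$. This bound is trivial if $U$ contains no atom. Summing over these sets,
\[
\omega_n(W(x,t))\ls(nt)^{2q}/N,\qquad x\notin\XX,\ 1/n\le t\le t_0 .
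\]
The same estimate holds for $t>t_0$, because $N\ls n^q$. Theorem~\ref{thm:key} with $A=c/N$, $\beta=2q$ and $T=2N$ gives the second inclusion.
\end{proof}

\subsection{Lower bounds}

In this subsection the constants depend only on $q$ and $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We use densities that are functions of $s=4|z|^2$. The average of an element of $\Pi_{2n}$ over the orthogonal group is a polynomial of degree at most $n$ in $s$. So it is enough to match the moments of degree at most $n$ of two profiles with respect to $d\tau=s^{q/2-1}ds$. Let $J=[1/2,1]$. Define $g$ on $[0,1]$ by
\[
g(s)=1+\mathbf 1_J(s)\dist(s,\partial J)^{-1/2}\quad\text{if }i=1,\qquad g(s)=(1-s)^\gamma\quad\text{if }i=2,
\]
and put $g=0$ for $s>1$. For univariate $P$ of degree at most $n$, we claim that
\begin{equation}\label{eq:nik}
\|P\|_J\ls b_n\int|P|g\,d\tau,\qquad\text{where } b_n=n\ \text{ if }i=1,\quad b_n=n^{2+2\gamma}\ \text{ if }i=2 .
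\end{equation}
For $i=2$ this follows from Lemma~\ref{lem:ball} in one variable, with $B=J$. For $i=1$, substitute $s=(3+\cos\theta)/4$. The integral is then $\gs\int_0^\pi|P(s(\theta))|\,d\theta$, which is $\gs\|P\|_J/n$ by Bernstein's inequality.

For $0<\eps\le1/2$, let $\psi(s)=(1+\eps-s)^\gamma$ on $[1-\eps,1+\eps]$, and $\psi=0$ elsewhere. By \eqref{eq:cheb} and \eqref{eq:nik},
\[
\Big|\int P\psi\,d\tau\Big|\le c\,\eps^{1+\gamma}e^{3n\sqrt\eps}\,b_n\int|P|g\,d\tau .
\]
Take $\eps=(\log n/(6n))^2$ if $i=1$, and a small multiple of $n^{-2}$ if $i=2$. For large $n$, the factor in front of the last integral is then at most $1/2$. By the Hahn--Banach theorem in $L^1(g\,d\tau)$, there is a function $\varphi$ with $|\varphi|\le1/2$ such that $\int P\varphi g\,d\tau=\int P\psi\,d\tau$ for all these $P$.

Thus the profiles $g_0=(1+\varphi)g$ and $g_1=g+\psi$ have the same moments of degree at most $n$. In particular they have the same mass, which is $\sim1$. Their supports are $[0,1]$ and $[0,1+\eps]$. On these intervals $g_0\gs(1-s)^\gamma$ and $g_1\gs(1+\eps-s)^\gamma$, and for $i=2$ the reverse inequalities hold too. After normalization they define two measures in $\cP_i$, supported on balls of radii $1/2$ and $\sqrt{1+\eps}/2$.
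\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $t>0$ be small. Choose $K\sim t^{1-q}$ points $\xi_j$ on the sphere $|z|=1/2$, at mutual distances at least $4t$. Fix a smooth function $\chi:\RR^q\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. Fix $\eta\in(0,1]$ so that the Hessian of $\eta\chi$ has norm at most $1$. For $\sigma\in\{0,1\}^K$ put
\[
g_\sigma(z)=\tfrac14-|z|^2+\eta t^2\sum_j\sigma_j\chi\big((z-\xi_j)/t\big),\qquad\XX_\sigma=\{g_\sigma\ge0\}.
\]
The Hessian of $g_\sigma$ lies between $-3I$ and $-I$, so $\XX_\sigma$ is convex. At a boundary point $y$ we have $|\nabla g_\sigma(y)|\ge3/4$, and
\[
g_\sigma(z)\ge\nabla g_\sigma(y)\cdot(z-y)-\tfrac32|z-y|^2 .
\]
The right side is nonnegative on a ball of radius at least $1/4$ through $y$. Hence $\XX_\sigma$ is $R$-regular. On $\XX_\sigma$, the function $g_\sigma$ is concave, has bounded gradient, and equals $1/4$ at the origin. Therefore $g_\sigma\sim\dist(\cdot,\partial\XX_\sigma)$ there.

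Let $f_0$ be the probability density proportional to $g_0^\gamma$ on the ball $\XX_0$. The disjoint cells
\[
U_j=\{z:|z-\xi_j|\le t,\ g_0(z)\le t^2\}
\]
have a common probability $a\sim t^\alpha$ under $f_0$. Define $f_\sigma=f_0$ outside the cells. On $U_j$, let $f_\sigma$ be the multiple of $g_\sigma^\gamma\mathbf 1_{\XX_\sigma}$ with integral $a$. The multiplier is $\sim1$, since $\int_{U_j\cap\XX_\sigma}g_\sigma^\gamma\sim t^\alpha$. Outside the cells, $\XX_\sigma$ coincides with $\XX_0$, and $g_0\le g_\sigma\le2g_0$ on this common part. So $f_\sigma$ defines a measure in $\cP_2$ with support $\XX_\sigma$. The coordinate $\sigma_j$ affects $f_\sigma$ only on $U_j$.

If $\sigma_j=1$, then $\XX_\sigma$ contains $(1+\eta t^2/2)\xi_j$. If $\sigma_j=0$, this point is at distance $\eta t^2/4$ from $\XX_\sigma$. Changing one coordinate therefore moves the support by at least $\eta t^2/4$ in Hausdorff distance.

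Take $t^\alpha=c\log M/M$ with $c$ so small that $K(1-a)^M\to\infty$. This is possible because $q\ge2$. The events that the cells contain no sample are pairwise negatively correlated, since $1-2a\le(1-a)^2$. By Chebyshev's inequality, some cell is empty with probability tending to $1$. Now draw $\sigma$ uniformly at random, and let $U_j$ be the first empty cell. Given the samples and the other coordinates, $\sigma_j$ is still uniform. So any estimator has error at least $\eta t^2/8$ with conditional probability at least $1/2$. For large $M$, some $\sigma$ makes the probability of this error at least $1/3$.
\end{proof}

\subsection{Singular measures}

We use a theorem of Sadullaev \cite{Sad}. Let $Z$ be an irreducible complex algebraic variety, and let $K,K'\subset Z$ be compact, with $K$ not pluripolar in $Z$. Then there is $C$ such that $\|Q\|_{K'}\le e^{C\deg Q}\|Q\|_K$ for all polynomials $Q$.

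\begin{proof}[Proof of Theorem~\ref{thm:singular}]
Take $n_0$ at least the degree of a polynomial whose zero set is $V$. Then $F_n(\nu;x)=\infty$ for $x\notin V$ and any $\nu$ on $\XX$. The proofs of Theorems~\ref{thm:moments}, \ref{thm:samples} and~\ref{thm:key} used the geometry only through Corollary~\ref{cor:inner}, \eqref{eq:u} and \eqref{eq:cellmass}. We verify these, the last two for $x\in V\setminus\XX$.

\emph{The corollary.} Near each point of $\XX$, the set $V$ is a graph over its tangent plane. The resulting chart $\phi$, centered at $0\in\RR^q$, is analytic and semialgebraic, so its components are algebraic functions. For some $r>0$ it extends holomorphically to a neighborhood of the complex ball $\{|\zeta|\le4r\}$, and the image lies in an irreducible complex variety of dimension $q$. The set $\phi^{-1}(\XX)$ contains a real ball, and real balls are not pluripolar in $\mathbb C^q$. By Sadullaev's theorem,
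\[
|Q(\phi(\zeta))|\le e^{cn}\|Q\|_\XX,\qquad|\zeta|\le4r,\ Q\in\Pi_{2n}.
\]
By Cauchy's estimates, a Taylor polynomial $\tilde Q$ of $Q\circ\phi$ of some degree $k\sim n$ satisfies $|\tilde Q-Q\circ\phi|\le\|Q\|_\XX/20$ for $|\zeta|\le2r$.

Cover $\XX$ by the images of the real balls $\{|\zeta|<r\}$ under finitely many such charts. Let $|Q|$ attain its maximum on $\XX$ at $\phi(\zeta_0)$, where $|\zeta_0|<r$. Since $\partial\XX$ is $C^2$, the point $\zeta_0$ lies in a ball $B\subseteq\phi^{-1}(\XX)\cap\{|\zeta|\le2r\}$ whose radius is a constant. Let $E$ be the set given by Lemma~\ref{lem:ball} for $B$, $\zeta_0$ and $k$. On $E$,
\[
|Q\circ\phi|\ge\left(1-\tfrac2{20}-\tfrac14\cdot\tfrac{21}{20}\right)\|Q\|_\XX\ge\tfrac12\|Q\|_\XX .
\]
The chart is bi-Lipschitz and $\delta\circ\phi\gs\dist(\cdot,\partial B)$ on $B$, so $\mu(\phi(E))\gs n^{-\alpha}$. There are finitely many charts and each is injective, so the sets $\phi(E)$ form a family of finite VC dimension.

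\emph{The quadratic.} Choose a compactly supported $g\in C^2(\RR^p)$ whose restriction to $V$ is a defining function for $\XX$ near $\XX$. Thus $g\sim\delta$ on $\XX$, and there is $\eps_0\in(0,1)$ such that $g(x)\le-c\dist(x,\XX)$ whenever $x\in V$ and $0<\dist(x,\XX)\le\eps_0$. For such $x$, put
\[
u_x(z)=c\left(g(x)+\nabla g(x)\cdot(z-x)+L|z-x|^2\right),\qquad L=1+\sup\|\nabla^2g\|,
\]
with $c$ so small that $u_x\le1$ on $\XX$. Taylor's theorem gives $u_x(z)\ge c(g(z)+|z-x|^2)$, and \eqref{eq:u} follows. The cell $W(x,t)$ has diameter $\ls t$, and $\delta\ls t^2$ on it. Flattening the boundary in finitely many charts shows that its $q$-dimensional volume is $\ls t^{q+1}$. Under the upper bound on $f$, this gives \eqref{eq:cellmass}.

If $\dist(x,\XX)>\eps_0$, take $u_x(z)=(|z-x|^2-\eps_0^2/2)/9$ when $|x|<2$, and $u_x(z)=1-|z|^2/2$ otherwise. Then \eqref{eq:u} holds. Since $u_x\gs1$ on $\XX$, so does \eqref{eq:cellmass}.
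\end{proof}

\section{Conclusions}

We have shown that the Christoffel function locates a regular boundary at the scale $n^{-2}$ when the density has two-sided bounds, and at the scale $(\log n/n)^2$ when it has only a lower bound. In both cases, no other use of the same moments gives a better order. The first of these scales yields the minimax rate from samples, and $D$-optimal weights yield it under the lower bound alone. These upper bounds all come from one estimate for the squared localized kernel of \cite{MO}, taken in a distance for which exterior points are imaginary.

Two questions remain. We have not determined how much of the factor $\log^2M$ is necessary in $\cP_1$ when the weights are equal. Also, our test polynomials are exponentially large away from the support, so the argument does not cover outliers or inexact moments.

\end{document}
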